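# Sparse Inverse Covariance Estimation in Multiresponse Regression with a Vanishing Fraction of Clean Observations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the joint estimation of a sparse regression matrix and a sparse inverse covariance matrix when a fraction $\epsilon$ of the responses carry arbitrary mean shifts and an adversary replaces a fraction $\eta$ of the observations. Lozano, Jiang and Deng stated root-$n$ consistency of a distance-based estimator in fixed dimension without outliers, and left the high dimensional case open. We show that their objective must be changed, and we prove finite-sample bounds for a new minimum distance estimator. Let $\nu$ be $\eta$ plus the usual sparse rate, and let $L=\log(e+\epsilon/\nu)$. For every design, the inverse covariance matrix is estimated with Frobenius error of order $(\epsilon+\nu)/((1-\epsilon)^2L)$, with no further dependence on the dimensions. Below its identifiability threshold, the regression matrix is estimated with error of order $(\epsilon+\nu)/\sqrt L$. Lower bounds match these rates outside a narrow range of $\epsilon$. In particular, if $\eta=0$ and the model complexity is polynomially smaller than $n$, the inverse covariance matrix can be estimated consistently if and only if the clean fraction is of larger order than $1/\sqrt{\log n}$.

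**Categories and Subject Descriptors.** G.3 [Probability and Statistics]: Multivariate statistics

**Keywords.** Mean-shift outliers, minimum distance, minimax rates, sparse graphical models, multiresponse regression

## 1. INTRODUCTION

This paper concerns regression with many predictors and many responses, where both the coefficients and the conditional dependency graph of the responses are wanted. In gene expression studies, for example, unrecorded batch effects move the means of many samples, and these moves can be mistaken for dependence between genes. We ask how many samples may be affected before the graph is lost.

Joint sparse estimation by penalized likelihood was proposed in [22], and high dimensional guarantees for clean data are given in [7]. To resist outliers, Lozano, Jiang and Deng [18] introduced REG-ISE, a penalized criterion derived from the $L_2$ distance. Their Theorem 1 asserts that some local minimizer is root-$n$ consistent when the dimensions are fixed and there are no outliers.

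Arbitrary contamination is now well understood. Minimax results cover covariance matrices [8], multivariate regression [14], and constrained covariance matrices in Frobenius norm [21]. In that model an error proportional to the outlier fraction is unavoidable. Mean-shift outliers, which appear in the experiments of [18] and in the multivariate methods of [1, 23], allow more. Building on Fourier methods [4] and on [9], Kotekal and Gao [17] found the minimax rates for a univariate mean and variance when $\epsilon<1/2$. Their rate for the variance is $n^{-1/2}+\epsilon/\log(e+\epsilon\sqrt n)$. A majority of outliers is allowed in [6], for a univariate mean and shifts of known sign. Multivariate means are treated in [11, 12] when the noise law is known. A logarithmic gain in single response regression, obtained from the tails of a Gaussian design, appears in [10].

These results do not give Frobenius consistency for a large covariance matrix at a fixed outlier fraction. Applying [17] along every direction bounds the operator norm, and passing to the Frobenius norm costs a factor $\sqrt q$ for $q$ responses. The resulting bound stops tending to zero once $q$ is of order $\log^2n$. Entrywise deconvolution [2] pays a similar factor. Our contributions are the following.

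- We prove a Frobenius bound for the inverse covariance matrix with no such factor. It holds for every design, and the clean fraction may tend to zero.
- We determine the dependence $(1-\epsilon)^{-2}$ on the clean fraction, with a matching lower bound. To our knowledge this is new even for one response.
- The same estimator recovers the regression matrix and tolerates adversarial replacements. On clean data it attains the joint minimax rate, which gives the high dimensional guarantee sought in [18].
- We show that Theorem 1 of [18] is false for the objective as printed, so a change of estimator is necessary.

Our results are statistical. We do not give a polynomial-time algorithm.

## 2. MODEL SETUP

Let $x_1,\dots,x_n\in\mathbb R^p$ be fixed, and let

$$y_i=\bar B'x_i+\bar\gamma_i+\xi_i\in\mathbb R^q,\qquad \xi_i\ \text{i.i.d.}\ \mathcal N(0,\bar\Sigma).\tag{1}$$

The shifts $\bar\gamma=(\bar\gamma_i)$ belong to the set $\Gamma$ of sequences with at most $\epsilon n$ nonzero terms. Their sizes and positions are arbitrary and may depend on the design, but not on the noise. We write $\alpha=1-\epsilon$. After seeing the data, a possibly randomized adversary replaces at most $\eta n$ pairs $(x_i,y_i)$ by arbitrary values. The model analyzed in [18] is the case $\epsilon=\eta=0$.

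Write $\Omega=\Sigma^{-1}$ and $\theta=(B,\Omega)$. Fix $K\ge2$, $1\le s\le pq$ and $0\le m\le\binom q2$. The parameter set $\Theta$ consists of those $\theta$ for which $B$ has at most $s$ nonzero entries, $\Omega$ has at most $m$ nonzero entries above the diagonal, and $K^{-1}I\preceq\Omega\preceq KI$. We assume $\bar\theta\in\Theta$ and measure complexity by

$$D_B=s\log\frac{epq}{s},\qquad D_\Omega=q+m\log\frac{eq^2}{m},\qquad D=D_B+D_\Omega,$$

with $D_\Omega=q$ if $m=0$.

Constants $c,C$ may change from line to line and depend only on $K$ unless stated otherwise. A prime denotes transposition without conjugation, and $\iota=\sqrt{-1}$. The positive and negative parts of a symmetric matrix are written $\Delta=\Delta_+-\Delta_-$.

## 3. A MINIMUM DISTANCE ESTIMATOR

We first explain why REG-ISE cannot be used, and then construct its replacement.

### 3.1 Derivation of the Objective

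With $r_i=y_i-B'x_i$, the objective (8) of [18] is

$$-\log\Big[\frac1n\sum_ie^{-r_i'\Omega r_i/2}\Big]-\frac12\log|\Omega|+\lambda_{1,n}\|\Omega\|_1+\lambda_{2,n}\|B\|_1.\tag{2}$$

**PROPOSITION 1.** *Let $\epsilon=\eta=0$, let $p,q$ be fixed, and suppose $n^{-1}\sum_ix_ix_i'$ converges. If (2) has a consistent sequence of local minimizers, then $\lambda_{1,n}\to q/(4\|\bar\Omega\|_1)$.*

Theorem 1 of [18] allows $\lambda_{1,n}\to0$, and therefore fails. Replacing $\frac12\log|\Omega|$ by $\frac14\log|\Omega|$ removes this defect and gives a $\gamma$-divergence criterion [16]. That criterion still fits a single Gaussian to a mixture, however. We fit the shifts as well.

Following the minimum distance principle [27, 13, 28], we compare the empirical measure $P_n$ of the observed pairs with

$$P_{\theta,\gamma}=\frac1n\sum_{i=1}^n\delta_{x_i}\otimes\mathcal N(B'x_i+\gamma_i,\Sigma)$$

on a class $\mathcal C$ containing two kinds of sets.

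*Linear sets.* For $\theta_1,\theta_2\in\Theta$, put $\mu(x)=(B_1-B_2)'x$ and

$$d(x)=\sqrt{\mu(x)'\Omega_2\mu(x)},\qquad u(x)=\frac{\Omega_2\mu(x)}{d(x)},\qquad Z(x,y)=u(x)'\Big(y-\tfrac12(B_1+B_2)'x\Big),\tag{3}$$

with $u(x)=0$ when $d(x)=0$. We include all sets $\{Z\le z\}$, $z\in\mathbb R$.

*Quadratic sets.* Assume $\alpha>0$ and let $\beta=\alpha^3/5000$. Let $\mathcal A$ be a smallest subset of

$$\big\{(\Sigma_1-\Sigma_2)_+/\|\Sigma_1-\Sigma_2\|_F:\ \theta_1,\theta_2\in\Theta,\ \Sigma_1\ne\Sigma_2\big\}$$

that is a $\beta$-net of it in Frobenius norm. We include all sets

$$\{(x,y):(y-B'x+\iota w)'A(y-B'x+\iota w)\in R\},$$

where $B$ is $s$-sparse, $w\in\mathbb R^q$, $A\in\mathcal A$, and $R\subset\mathbb C$ is a half-open rectangle with sides parallel to the axes.

Write $\|P-Q\|_{\mathcal C}=\sup_{S\in\mathcal C}|P(S)-Q(S)|$. The estimator $(\hat\theta,\hat\gamma)$ is any point of $\Theta\times\Gamma$ that minimizes

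$$\|P_n-\tilde P_{\theta,\gamma}\|_{\mathcal C}\tag{4}$$

to within $1/n$. Here $\tilde P_{\theta,\gamma}$ is $P_{\theta,\gamma}$ computed with the observed predictors.

### 3.2 Consistency Results

The following condition on the original design is needed only for the regression matrix.

**(A)** For every unit vector $v$ with at most $2s$ nonzero entries, at most $\lambda n$ indices satisfy $|x_i'v|<1/K$.

**THEOREM 1.** *Let $t\ge1$ and*

$$\nu=\eta+\sqrt{(D+t)/n},\qquad L=\log(e+\epsilon/\nu).$$

*With probability at least $1-e^{-t}$, both of the following hold.*

*(i) For any design, if $\alpha^2\log(1/\nu)\ge C_0$, then*

$$\|\hat\Omega-\bar\Omega\|_F\le C\,\frac{\epsilon+\nu}{(1-\epsilon)^2L}.$$

*(ii) If (A) holds, $2\epsilon+\lambda\le1-\kappa$ for some $\kappa>0$, and $\nu\le c_\kappa$, then*

$$\|\hat B-\bar B\|_F\le C_\kappa\,\frac{\epsilon+\nu}{\sqrt L}.$$

*The constants $C_0,C$ depend only on $K$, and $c_\kappa,C_\kappa$ only on $K$ and $\kappa$.*

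For $\epsilon=\eta=0$ the joint error is $O_p(\sqrt{D/n})$. In fixed dimension, root-$n$ consistency persists whenever $\epsilon+\eta=O(n^{-1/2})$. There, (A) with some $\lambda<1$ and large $K$ follows from condition (C1) of [18] and bounded empirical fourth moments, by the Paley–Zygmund inequality.

The restriction $2\epsilon+\lambda<1$ cannot be dropped. If $\lambda n$ predictors are orthogonal to an $s$-sparse vector and the others split into two groups of size at most $\epsilon n$, then $B$ is not identifiable. Part (i) remains valid in that situation.

**THEOREM 2.** *Let $\epsilon,\eta\in[0,1]$, $D\le cn$, $\nu_0=\eta+n^{-1/2}$ and $L_0=\log(e+\epsilon/\nu_0)$. For every design and every estimator, there are $\bar\theta\in\Theta$, $\bar\gamma\in\Gamma$ and an adversary such that, with probability at least $c$,*

$$\|\hat\Omega-\bar\Omega\|_F\ge c\left(\sqrt{\frac{D_\Omega}n}+\min\Big\{1,\frac{\epsilon+\nu_0}{(1-\epsilon)^2L_0}\Big\}\right).$$

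*If $n^{-1}\sum_i(x_i'v)^2\le K^2\|v\|^2$ for all $2s$-sparse $v$, the same is true of the inequality*

$$\|\hat B-\bar B\|_F\ge c\left(\sqrt{\frac{D_B}n}+\frac{\epsilon+\nu_0}{\sqrt{L_0}}\right).$$

All proofs are in the Appendix.

For fixed $t$ we have $L\le L_0\le L+O(\log D)$. Under the hypotheses of both theorems, each bound of Theorem 1 is therefore minimax optimal if $D$ is bounded, or $\eta\ge\sqrt{D/n}$, or $\epsilon\ge\nu D^{\,r}$ for a fixed $r>0$. If $\epsilon\le\nu$, the bound on the sum of the two errors is optimal. In the remaining range the gap is at most logarithmic in $D$.

In particular, suppose $\eta=0$ and $D\le n^{1-r}$. For every fixed $\epsilon\in(0,1)$, the minimax Frobenius rate for $\bar\Omega$ is $1/\log n$. When $\epsilon$ varies with $n$, uniformly consistent estimation of $\bar\Omega$ is possible if and only if

$$(1-\epsilon)\sqrt{\log n}\to\infty.$$

### 3.3 Insights into Robustness

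Shifts can add spread to the data but cannot remove it. After deconvolution by the true covariance, the residuals have an atom of mass at least $\alpha$ at zero. After deconvolution by a smaller covariance, every residual remains blurred, whatever its mean. This is why part (i) needs neither a clean majority nor a design condition.

We detect the atom by applying a Fejér kernel to a quadratic form $r'Ar$. Deconvolution is carried out by adding imaginary Gaussian noise, a device from the measurement error literature [24]. The main estimate, Lemma 2(c), bounds the second moment of the resulting statistic exponentially in $\|A\|_F$, uniformly in the shift and the dimension. We can thus take $\|A\|_F$ of order $L$ with $A$ of any rank, which controls the Frobenius error.

### 3.4 Tuning Parameter Selection

The estimator uses $s,m,K$ and $\epsilon$, but not $\eta$ or $t$. Suppose instead that $\eta$ is known and that $\epsilon\le1-\alpha_0$ is unknown. Build $\mathcal C$ with $\alpha_0$, and choose a fit with the fewest nonzero shifts among those for which (4) is at most $C\nu/\alpha_0$. On the event of Lemma 1 the truth is such a fit, so $\hat\gamma\in\Gamma$. The proof of Theorem 1 then applies, with constants that also depend on $\alpha_0$.

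## 4. APPLICATION TO GRAPH RECOVERY

Frobenius consistency requires $q=o(n)$. For the graph alone, both $p$ and $q$ may be much larger than $n$.

**COROLLARY 1.** *Suppose the columns of $\bar\Omega$ and $\bar B$ have at most $k_1$ and $k_2\ge1$ nonzero entries, respectively. Define $\nu$ and $L$ with $k_1k_2\log(ep)+k_1\log(eq)$ in place of $D$, and assume $\alpha^2\log(1/\nu)\ge C$. There is an estimator $\tilde\Omega$ such that, for any design, with probability at least $1-e^{-t}$,*

$$\max_j\|(\tilde\Omega-\bar\Omega)e_j\|\le C\frac{\epsilon+\nu}{(1-\epsilon)^2L}.$$

Thresholding at this level recovers the graph exactly when all nonzero entries exceed twice the level in absolute value. For $\eta=0$, any fixed $\epsilon<1$ and any fixed minimal edge strength, $O(k_1k_2\log(ep)+k_1\log(eq))$ observations suffice.

## 5. CONCLUDING REMARKS

We have replaced a fixed-dimensional statement about clean data by finite-sample bounds under two kinds of contamination, and have identified how small the clean fraction may be. The analysis uses Gaussian noise and a bounded spectrum. Two questions remain open: the exact rate when $\nu\ll\epsilon\le\nu D^{o(1)}$, and the sample size needed to reach these rates in polynomial time.

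## APPENDIX

## A. PROOF OF PROPOSITION 1

At a local minimizer put $Q_i=\hat r_i'\hat\Omega\hat r_i$. Differentiating (2) along $\Omega=z\hat\Omega$ at $z=1$ gives

$$\lambda_{1,n}\|\hat\Omega\|_1=\frac q2-\frac12\,\frac{\sum_iQ_ie^{-Q_i/2}}{\sum_ie^{-Q_i/2}}.$$

Both summands are Lipschitz functions of $(r,\Omega)$ for $r\in\mathbb R^q$ and $\Omega$ near $\bar\Omega$. Consistency gives $n^{-1}\sum_i\|\hat r_i-\xi_i\|\to0$ in probability. The ratio therefore tends to $\mathbb E[Qe^{-Q/2}]/\mathbb E[e^{-Q/2}]=q/2$, where $Q\sim\chi^2_q$. The right side tends to $q/4$. ∎

## B. AUXILIARY LEMMAS

**LEMMA 1.** *With probability at least $1-e^{-t}$, both $\|P_n-\tilde P_{\bar\theta,\bar\gamma}\|_{\mathcal C}$ and $\|P_{\hat\theta,\hat\gamma}-P_{\bar\theta,\bar\gamma}\|_{\mathcal C}$ are at most $\delta:=C\nu/\alpha$.*

*Proof.* There are at most $e^{CD}$ choices for the supports of $\theta_1,\theta_2$. With $H=(\Omega_2-\Omega_1)/\|\Omega_2-\Omega_1\|_F$,

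$$\frac{\Sigma_1-\Sigma_2}{\|\Sigma_1-\Sigma_2\|_F}=\frac{\Sigma_1H\Sigma_2}{\|\Sigma_1H\Sigma_2\|_F},\qquad \|\Sigma_1H\Sigma_2\|_F\ge K^{-2}.$$

This matrix is a $C$-Lipschitz function of $(\Omega_1,\Omega_2,H)$ when $\Omega_1,\Omega_2$ carry the operator norm and $H$ the Frobenius norm. For fixed supports, the triple lies in a ball of radius $C$ in dimension at most $3q+4m$. Taking positive parts is a Frobenius contraction. The volume bound for nets therefore gives $\log|\mathcal A|\le CD\log(e/\alpha)$.

Fix the supports and $A$. Membership in a set of $\mathcal C$ is determined by the signs of four polynomials of degree at most six in at most $k=\lceil CD\rceil$ parameters. For linear sets, write $Z=U/d$ and use $d^2$, $U$, $z$ and $U^2-z^2d^2$. By Warren's bound [15], $N\ge k$ polynomials of bounded degree in $k$ variables have at most $(CN/k)^k$ sign patterns. If $N\ge k$ points are shattered, then $2^N\le e^{CD\log(e/\alpha)}(CN/k)^k$. Hence $\mathcal C$ has VC dimension $V\le CD\log(e/\alpha)$.

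Let $P_n^\circ$ be the empirical measure before replacement. Symmetrization and the entropy bound for VC classes [26], followed by the bounded differences inequality, give

$$\|P_n^\circ-P_{\bar\theta,\bar\gamma}\|_{\mathcal C}\le C\sqrt{(V+t)/n}$$

with probability at least $1-e^{-t}$. These steps need independence but not identical distributions. Replacement changes $P_n^\circ$ and each $P_{\theta,\gamma}$ by at most $\eta$. The definition of the estimator and the triangle inequality finish the proof. ∎

For $w\in\mathbb C$ define

$$F(w)=\frac{2(1-\cos\sqrt w)}w=2\int_0^1(1-r)\cos(r\sqrt w)\,dr,\qquad Y(w)=|\operatorname{Im}\sqrt w|.$$

The function $F$ is entire, $F(0)=1$, and

$$|F(w)|\le e^{Y(w)}\min\{1,4/|w|\},\qquad |dF/dw|\le e^{Y(w)},\tag{5}$$

$$|Y(w_1)-Y(w_2)|\le|w_1-w_2|^{1/2},\qquad Y(\zeta'\zeta)\le\|\operatorname{Im}\zeta\|\quad(\zeta\in\mathbb C^q),\tag{6}$$

$$0\le F(w)\le(1+w/12)^{-1}\quad(w\ge0).\tag{7}$$

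The bounds (5) follow from the two formulas for $F$. For (6), factor $w_1-w_2$ as a difference of squares, and use $2Y(w)^2=|w|-\operatorname{Re}w$. Inequality (7) is $\sin^{-2}z\ge z^{-2}+1/3$ at $z=\sqrt w/2$.

We use two more facts.

*Cancellation.* If $G$ is entire of exponential type and $\xi,W$ are independent centered Gaussian vectors, then $\mathbb EG(z+\xi+\iota W)$ depends on their covariances only through the difference $\Delta$. Indeed, the power series of $G$ may be integrated termwise, and the moments are determined by $\mathbb Ee^{v'(\xi+\iota W)}=e^{v'\Delta v/2}$.

*Bernstein's inequality* [3]. If an entire function of one variable has exponential type at most one and is bounded by $M$ on $\mathbb R$, then all its derivatives are bounded by $M$ on $\mathbb R$.

Finally, set

$$J(\tau)=\int_0^\infty e^{-r}(1+r\tau/6)^{-1/2}\,dr.$$

This function is convex and decreasing, with $J(0)=1$ and $J(\tau)\le\sqrt{6\pi/\tau}$.

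**LEMMA 2.** *Let $\xi\sim\mathcal N(0,\Sigma_1)$ and $W\sim\mathcal N(0,\Sigma_2)$ be independent, with $\Sigma_1,\Sigma_2\preceq KI$ and $\Delta=\Sigma_1-\Sigma_2$. For $A\succeq0$ and $z\in\mathbb R^q$, put $\tau_\pm=\operatorname{tr}(A\Delta_\pm)$ and $Q=(z+\xi+\iota W)'A(z+\xi+\iota W)$. Then:*

*(a) if $\Delta=0$, then $\mathbb EF(Q)=F(z'Az)$;*

*(b) $|\mathbb EF(Q)|\le J(\tau_+)e^{\tau_-/2}$;*

*(c) $\mathbb Ee^{4Y(Q)}\le C\exp\big(C\|A\|_F+4|\operatorname{tr}(A\Delta)|^{1/2}\big)$.*

*Proof.* Part (a) is cancellation.

(b) By cancellation we may replace $A^{1/2}\xi$ and $A^{1/2}W$ by independent vectors $v_\pm\sim\mathcal N(0,A^{1/2}\Delta_\pm A^{1/2})$. Let $G(\zeta)=\mathbb EF((\zeta+v_+)'(\zeta+v_+))$. By (5) and (6), $G$ is entire and $|G(\zeta)|\le e^{\|\operatorname{Im}\zeta\|}$. For real $x$ and $r\ge0$,

$$\mathbb Ee^{-r\|x+v_+\|^2/12}\le\det\big(I+r\operatorname{Cov}(v_+)/6\big)^{-1/2}\le(1+r\tau_+/6)^{-1/2}.$$

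Integrating against $e^{-r}dr$ and using (7) gives $0\le G(x)\le J(\tau_+)$. Bernstein's inequality along real lines and Taylor's series now yield

$$\tfrac12|G(x+\iota v)+G(x-\iota v)|\le J(\tau_+)\cosh\|v\|.$$

By Jensen's inequality, $\mathbb E\|v_-\|^{2j}\le(2j-1)!!\,\tau_-^j$, so $\mathbb E\cosh\|v_-\|\le e^{\tau_-/2}$. Take $x=A^{1/2}z$ and use the symmetry of $v_-$.

(c) Write $A^{1/2}z=re$ with $r\ge0$ and $e$ a unit vector. Put $\zeta=\xi+\iota W$, $\ell=e'A^{1/2}\zeta$ and $Q_0=\zeta'A\zeta-\operatorname{tr}(A\Delta)$. Then

$$Q=(r+\ell)^2-\ell^2+Q_0+\operatorname{tr}(A\Delta).$$

Since $r$ is real, (6) gives

$$Y(Q)\le U+|\operatorname{tr}(A\Delta)|^{1/2},\qquad U=2|\ell|+|Q_0|^{1/2}.$$

The size $r$ of the shift has dropped out. The real and imaginary parts of $\ell$ are centered Gaussians of variance at most $K\|A\|_F$. Those of $Q_0$ are centered quadratic forms in a standard Gaussian vector, with matrices of Frobenius norm at most $2K\|A\|_F$. They are therefore subexponential at that scale. Hence $\mathbb Ee^{U^2/\sigma}\le C$ for $\sigma=C\|A\|_F$. Conclude with $4U\le U^2/\sigma+4\sigma$. ∎

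**LEMMA 3.** *For $M\ge1$ there is a finite sum $\varphi=\sum_jc_j\mathbf 1_{R_j}$ over half-open squares such that $\sum_j|c_j|\le CM^5$ and $|\operatorname{Re}F-\varphi|\le Ce^{2Y}/M$ on $\mathbb C$.*

*Proof.* Tile the plane by squares of side $1/M$, and keep those meeting $E=\{|w|\le M,\ e^{Y(w)}\le M\}$. There are at most $CM^4$. On each, let $c_j$ be the value of $\operatorname{Re}F$ at a point of $E$ in that square, so that $|c_j|\le M$. On a kept square the error is at most $Ce^Y/M$, by (5) and (6). Elsewhere, either $|w|>M$ and $|F|\le4e^Y/M$, or $e^Y>M$ and $|F|\le e^{2Y}/M$. ∎

## C. PROOF OF THEOREM 1

Work on the event of Lemma 1. Label the true and fitted models $1$ and $2$ so that $\Delta=\Sigma_1-\Sigma_2$ and $a=\|\Delta\|_F$ satisfy $\|\Delta_+\|_F^2\ge a^2/2$. Their measures $P_k=n^{-1}\sum_iP_{k,i}$ satisfy $\|P_1-P_2\|_{\mathcal C}\le\delta$. Define $Z$ by (3) and put $d_i=d(x_i)$.

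### C.1 The inverse covariance matrix

We may assume $a>0$.

*Step 1: a coarse bound.* If index $i$ is unshifted in both models, then

$$P_{2,i}(Z\le0)-P_{1,i}(Z\le0)\ge\Phi(d_i/2)-\tfrac12\ge c\min\{d_i,1\},$$

where $\Phi$ is the standard normal distribution function. There are at most $2\epsilon n$ other indices, so $n^{-1}\sum_i\min\{d_i,1\}\le C(\epsilon+\delta)$.

Let $H_i\le\sqrt2$ be the $L_2$ distance between the square roots of the densities of $P_{1,i}$ and $P_{2,i}$. For indices unshifted in both models, $H_i^2\le\mathrm{KL}(P_{1,i},P_{2,i})\le C(d_i^2+a^2)$. Thus

$$\frac1n\sum_iH_i\le C(\epsilon+\delta+\min\{a,1\}).\tag{8}$$

*Step 2: a statistic that separates the models.* Let $T\ge\alpha^{-2}$, and put

$$\tau_0=1250\,\alpha^{-2},\qquad\tau=\min\{Ta,\tau_0\}.$$

Then $J(\tau_0/4)\le\alpha/4$ and $\beta=\alpha/(4\tau_0)$. Choose $A_0\in\mathcal A$ within $\beta$ of $\Delta_+/a$, and set $A=(\tau/a)A_0\succeq0$. Since $\|A_0\|_F\le1$ and $\Delta_+\Delta_-=0$,

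$$\|A\|_F\le T,\qquad\tau_+\ge\tau/4,\qquad\tau_-\le\beta\tau,\qquad|\operatorname{tr}(A\Delta)|\le\tau\le1250\,T.$$

Let $Q=(y-B_2'x+\iota W)'A(y-B_2'x+\iota W)$. Write $\mathbb E_k$ for expectation when $(x,y)\sim P_k$ and, independently, $W\sim\mathcal N(0,\Sigma_2)$. By Lemma 2(a) and (7), each unshifted index of model 2 contributes $1$ and every other index contributes a nonnegative amount. So $\mathbb E_2\operatorname{Re}F(Q)\ge1-\epsilon$.

Lemma 2(b) applies to every index of model 1, whatever its mean. With the convexity of $J$ it gives

$$\mathbb E_1\operatorname{Re}F(Q)\le J(\tau/4)+\beta\tau\le1-\Big(1-\frac\alpha4\Big)\frac\tau{\tau_0}+\frac\alpha4\frac\tau{\tau_0}.$$

Therefore

$$(1-\alpha/2)\,\tau/\tau_0\le\epsilon+(\mathbb E_2-\mathbb E_1)\operatorname{Re}F(Q).\tag{9}$$

*Step 3: comparison through $\mathcal C$.* Take $\varphi$ from Lemma 3. Conditionally on $W$, each event $\{Q\in R_j\}$ belongs to $\mathcal C$. Hence $|(\mathbb E_2-\mathbb E_1)\varphi(Q)|\le CM^5\delta$.

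By Lemma 2(c), the remainder $(\operatorname{Re}F-\varphi)(Q)$ has $L_2$ norm at most $e^{CT}/M$ under each $P_{k,i}\otimes\mathcal N(0,\Sigma_2)$. By Cauchy–Schwarz, its two expectations at index $i$ differ by at most $2H_ie^{CT}/M$. Using (8) and $\min\{a,1\}\le\tau$, we obtain

$$(\mathbb E_2-\mathbb E_1)\operatorname{Re}F(Q)\le CM^5\delta+\frac{e^{C'T}}M(\epsilon+\delta+\tau).$$

Choose $M=8\tau_0e^{C'T}/\alpha$. Since $T\ge\alpha^{-2}$, every fixed power of $1/\alpha$ is at most $e^{CT}$. So (9) becomes, for some $C_1$,

$$\Big(1-\frac{5\alpha}8\Big)\frac\tau{\tau_0}\le\Big(1+\frac\alpha8\Big)\epsilon+e^{C_1T}\nu.\tag{10}$$

*Step 4: choice of $T$.* Take $T=\max\{\alpha^{-2},L/(2C_1)\}$. Then

$$e^{C_1T}\nu\le e^{C_1/\alpha^2}\nu+\sqrt{\nu(e\nu+\epsilon)}.$$

Because $\nu\le e^{-C_0/\alpha^2}$, for large $C_0$ this is at most $3\sqrt\nu\le\alpha/8$. It is also at most $C(\epsilon+\nu)$. This follows from the display if $\alpha\ge1/2$, and from $\epsilon>1/2$ otherwise.

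The right side of (10) is thus at most $1-3\alpha/4$, which forces $\tau<\tau_0$. Hence $\tau=Ta$, and (10) gives

$$a\le\frac{C\tau_0(\epsilon+\nu)}T\le C\frac{\epsilon+\nu}{\alpha^2L}.$$

Since $\|\Omega_1-\Omega_2\|_F\le K^2a$, part (i) follows.

### C.2 The regression matrix

Constants may now depend on $\kappa$. Here $\alpha\ge1/2$, so $\delta\le C\nu$ and $a\le C(\epsilon+\nu)/L$. Assume $b=\|B_1-B_2\|_F>0$.

The function $\Psi(z)=\pi^{-1}\int_0^zF(r^2)\,dr$ is odd and entire of exponential type one. On $\mathbb R$ it increases strictly from $-1$ to $1$, with positive slope at $0$. For $\omega>0$ and a standard normal $W_0$, let $\psi(z)=\mathbb E\Psi(\omega(z+\iota W_0))$, which is real for real $z$. By (5),

$$\int_{\mathbb R}|F((x+\iota\sigma)^2)|\,dx\le8e^{|\sigma|}.\tag{11}$$

So $\psi$ has total variation at most $6e^{\omega^2/2}$. Integration by parts over the sets $\{Z\le z\}$ gives $|P_1\psi(Z)-P_2\psi(Z)|\le6e^{\omega^2/2}\delta$.

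Let $z_{k,i}$ be the mean of $Z$ under $P_{k,i}$. For an unshifted index it equals $d_i/2$ in model 1 and $-d_i/2$ in model 2. If $d_i=0$, then $Z=0$ and $\psi(Z)=0$. Otherwise the variance of $Z$ is $1$ in model 2, and is within $Ka$ of $1$ in model 1 because $\|u(x_i)\|^2\le K$. Cancellation, Taylor's series and Bernstein's inequality give

$$|P_{k,i}\psi(Z)-\Psi(\omega z_{k,i})|\le e^{K\omega^2a/2}-1\le K\omega^2a,$$

provided $K\omega^2a\le1$. A shift changes $\Psi(\omega z_{k,i})$ by at most $2$. It follows that

$$\frac1n\sum_i\Psi(\omega d_i/2)\le2\epsilon+R,\qquad R=3e^{\omega^2/2}\delta+K\omega^2a.\tag{12}$$

Take $\omega^2=c_1L$ with $c_1\le1$. Then $R\le C\sqrt{\nu(e\nu+\epsilon)}+Cc_1(\epsilon+\nu)$. For small $c_1$ and $c_\kappa$, we get $R\le\min\{\kappa/4,C(\epsilon+\nu)\}$.

Let $\sigma_j$ be the nonzero singular values of $B_1-B_2$, with left singular vectors $v_j$. With independent random signs, $v=b^{-1}\sum_j\pm\sigma_jv_j$ is a $2s$-sparse unit vector, and $\mathbb E(x_i'v)^2=\|\mu(x_i)\|^2/b^2$. If $\|\mu(x_i)\|<b\sqrt\kappa/(2K)$, then $|x_i'v|<1/K$ with probability at least $1-\kappa/4$. By (A), such indices form a fraction at most $\lambda+\kappa/4$.

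A fraction at least $2\epsilon+3\kappa/4$ of the indices therefore has $d_i/2\ge c_2b$. By (12),

$$\Psi(c_2\omega b)\le\frac{2\epsilon+R}{2\epsilon+3\kappa/4}\le\min\{1-\kappa/2,\ C(\epsilon+\nu)\}.$$

On $[0,\Psi^{-1}(1-\kappa/2)]$ we have $\Psi(z)\ge cz$. Hence $\omega b\le C(\epsilon+\nu)$, which is part (ii). ∎

## D. PROOF OF THEOREM 2

Let $\phi$ be the standard normal density. The first construction adapts the method of matching moments by polynomial duality [5, 6].

**LEMMA 4.** *Let $N\ge1$ be an integer, $\omega=16\sqrt N$, $\mu\in\mathbb R$, $0\le v<1$ and $h=\omega|\mu|+\omega^2v/2$. There are probability measures $\pi_0,\pi_1$ with $\pi_k(\{0\})\ge1-h$ such that*

$$\chi^2\big(\mathcal N(\mu,1+v)*\pi_1\,\big\|\,\mathcal N(0,1)*\pi_0\big)\le9h^2e^{-N}.$$

*Proof.* Put $G=\mathcal N(\mu,v)$. If $h\ge1$, take $\pi_0=G$ and $\pi_1=\delta_0$.

Otherwise let $R=N/\omega$. V. A. Markov's coefficient inequality [20] gives $|P^{(j)}(0)|\le(N/R)^j\max_{[-R,R]}|P|$ for polynomials of degree at most $N$. On these polynomials, the functional

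$$P\mapsto(e^{-\mu\partial-v\partial^2/2}P)(0)-P(0)$$

therefore has norm at most $e^h-1\le2h$, and it vanishes on constants. By the Hahn–Banach and Riesz theorems it is represented by a signed measure $\sigma$ on $[-R,R]$ whose parts $\sigma_\pm$ have a common mass $w\le h$. Set

$$\pi_1=\frac{\delta_0+\sigma_+}{1+w},\qquad\pi_0=\frac{\delta_0+G*\sigma_-}{1+w},\qquad\Lambda=G*(\delta_0+\sigma)-\delta_0.$$

Convolution with $G$ acts on polynomials as $e^{\mu\partial+v\partial^2/2}$, so the moments $M_j$ of $\Lambda$ vanish for $j\le N$. The two mixture densities differ by $\phi*\Lambda/(1+w)$, and $\phi*\pi_0\ge\phi/(1+w)$. The divergence is thus at most

$$\int\frac{(\phi*\Lambda)^2}\phi=\iint e^{xy}\,d\Lambda(x)\,d\Lambda(y)=\sum_{j>N}\frac{M_j^2}{j!},$$

where absolute convergence follows from $v<1$.

For $j>N$ and $|z|=16\sqrt j$, we have $|\mu z+vz^2/2|\le hj$ and $R|z|\le j$. Hence

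$$\Big|\int e^{zx}d\Lambda(x)\Big|\le e^{hj}-1+2he^{2j}\le3he^{2j}.$$

Cauchy's estimate gives $M_j^2/j!\le9h^2(e^4/256)^j\le9h^2e^{-j}$. Sum over $j>N$. ∎

It suffices to prove each term of Theorem 2 separately. Hypothesis 0 is $(B,\Sigma)=(0,I)$. Hypothesis 1 is $(be_1e_1',I)$ for the regression bound, and $(0,I+ve_1e_1')$ for the inverse covariance bound. The separations are $b$ and at least $v/2$. Shifts act on the first response and are drawn independently across indices and independently of the noise.

Suppose the two experiments can be coupled so that, with probability at least $1/2$, both shift sequences lie in $\Gamma$ and the samples differ in at most $\eta n$ rows. On that event the adversary turns the second sample into the first. Under one of the hypotheses, with probability at least $1/4$, the shifts are then admissible and the estimator errs by half the separation. Conditioning on the shifts gives a deterministic element of $\Gamma$ with the same error probability.

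*The terms $\epsilon/\sqrt{L_0}$ and $\epsilon/L_0$.* Let $N=\lceil2L_0\rceil$ and $c_0=1/14$. Take $b=c_0\epsilon/(K\omega)$ and $v=0$, or $b=0$ and $v=2c_0\epsilon/\omega^2$. Apply Lemma 4 at each index with $\mu=bx_{i1}$. Then $n^{-1}\sum_ih_i^2\le c_0^2\epsilon^2$. By Markov's inequality, each shift sequence lies outside $\Gamma$ with probability at most $c_0$. The divergences satisfy $\sum_i\chi_i^2\le9c_0^2n\nu_0^2$.

If $\eta\le n^{-1/2}$, Pinsker's inequality lets us couple the whole samples to agree except with probability $5c_0$. Otherwise couple them row by row. The expected number of disagreements is at most $\frac12\sum_i\chi_i\le3c_0\eta n$. In both cases the total failure probability is at most $7c_0=1/2$.

*The term $\eta$.* Use no shifts, and take $b=c\eta$ or $v=c\eta$. A rowwise coupling has at most $\eta n/2$ expected disagreements.

*The terms $\sqrt{D_B/n}$ and $\sqrt{D_\Omega/n}$.* Use clean data. By the Varshamov–Gilbert lemma and its sparse form [19], the unit ball of $\mathbb R^N$ contains a $c$-separated set of $k$-sparse vectors with log-cardinality at least $ck\log(eN/k)$. Scale such a set by $\rho\le1/4$, and place it in the entries of $B$, in the diagonal of $\Omega-I$, or symmetrically in its off-diagonal entries. These parameters lie in $\Theta$, and the pairwise Kullback–Leibler divergences are at most $Cn\rho^2$. Fano's method, or Le Cam's for two points [25], gives the claim. These terms also dominate $n^{-1/2}$.

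This proves the regression bound, and the inverse covariance bound for $\alpha>1/44$.

*A small clean fraction.* Let $\alpha\le1/44$. For a large constant $C_2\ge4$, put

$$\rho=(C_2L_0)^{-1/2},\qquad\sqrt v=\min\{1/2,\ \rho/(44\alpha)\}\ge\rho.$$

Let $f(x)=F(x^2/v)/(2\pi\sqrt v)$ be the Fejér density, whose characteristic function is $(1-\sqrt v|z|)_+$. Let $g=f*\mathcal N(0,v)$. Fourier inversion gives $g(0)\ge e^{-1/2}/(2\pi\sqrt v)\ge1/(11\sqrt v)$. By Poisson summation, $\Pi=\sum_{j\in\mathbb Z}\rho g(j\rho)\delta_{j\rho}$ is a probability measure. Use the shift laws

$$\pi_1=\tfrac12\delta_0+\tfrac12f,\qquad\pi_0=\tfrac12\mathcal N(0,v)+\tfrac12\Pi.$$

Each gives mass at least $\rho/(22\sqrt v)=\max\{2\alpha,\rho/11\}$ to zero. We have $L_0\le\log(e+\sqrt n)$, and $n$ is large because $D\le cn$. Chernoff's bound therefore shows that each shift sequence has at least $\alpha n$ zeros with probability at least $7/8$.

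The densities of the first response under the two hypotheses differ by $\frac12\phi*(\Pi-g)$. With $\sigma_j=\pi j/\rho$, Poisson summation gives

$$\phi*(\Pi-g)(y)=\sum_{j\ne0}\int\phi(y-x)g(x)e^{2\iota\sigma_jx}\,dx.$$

Move the $j$th contour to $\mathbb R+\iota\sigma_j$. The exponential contributes a factor $e^{-2\sigma_j^2}$, and $\phi$ contributes $e^{\sigma_j^2/2}$. By (11),

$$\int|g(x+\iota\sigma_j)|\,dx\le2e^{|\sigma_j|/\sqrt v}\le2e^{\sigma_j^2}.$$

The $j$th term thus has $L_1$ norm at most $2e^{-\sigma_j^2/2}$. So the total variation distance per row is at most $Ce^{-1/\rho^2}=Ce^{-C_2L_0}$.

Since $L_0\ge1$ and $e^{-L_0}\le2\nu_0$, this distance is at most $(\eta+1/n)/8$ for large $C_2$. Under a rowwise coupling, more than $\eta n$ disagreements means at least $(\eta n+1)/2$ of them, which has probability at most $1/4$. The required coupling therefore exists, and $v\ge c\min\{1,1/(\alpha^2L_0)\}$. ∎

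## E. PROOF OF COROLLARY 1

On each set of $\min\{2k_1,q\}$ coordinates, take a $1/4$-net of the unit sphere. The union $\mathcal U$ has $\log|\mathcal U|\le Ck_1\log(eq)$. For $u\in\mathcal U$, the pairs $(x_i,u'y_i)$ follow our model with one response, at most $2k_1k_2$ nonzero coefficients, and variance $u'\bar\Sigma u\in[1/K,K]$. Theorem 1(i), with $t+\log|\mathcal U|$ in place of $t$, gives estimates satisfying

$$\max_{u\in\mathcal U}|\hat\sigma_u^2-u'\bar\Sigma u|\le\rho:=C\frac{\epsilon+\nu}{\alpha^2L}$$

with probability at least $1-e^{-t}$.

Let $\tilde\Omega$ minimize $\max_u|\hat\sigma_u^2-u'\Omega^{-1}u|$ over symmetric matrices with $k_1$-sparse columns and spectrum in $[1/K,K]$. Every principal submatrix of $\Delta=\bar\Sigma-\tilde\Omega^{-1}$ of order at most $2k_1$ then has operator norm at most $4\rho$. The vectors $h=(\tilde\Omega-\bar\Omega)e_j$ and $\tilde\Omega e_j$ are supported in a common set of that size. Hence

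$$\|h\|^2/K\le h'\bar\Sigma h=h'\Delta\tilde\Omega e_j\le4K\rho\|h\|,$$

so $\|h\|\le4K^2\rho$. ∎
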